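# Squarefree Lotka–Volterra Systems with $n!/2$ Stable Coexistence States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the locally asymptotically stable feasible equilibria of squarefree higher-order Lotka–Volterra systems, in which each interaction term involves at most $k$ distinct partners among $n$ species. Çelik, Isoldi, Portakal and Zucal bounded the number of feasible equilibria of a generic such system by $V(n,k)$, the number of permutations of $n$ letters with fewer than $k$ descents. For $n\ge2$ and $k\in\{n-1,n\}$, we construct systems with $n!/2$ stable feasible equilibria, and we prove that this is the maximum when $n$ is even. We then show that the maximum is $(\frac12+o(1))V(n,k)$ as $n\to\infty$, if either $k\ge2$ or $n-k$ is fixed. Finally, for fixed $k\ge3$ and large $n$, prescribing all growth rates and pairwise coefficients lowers the maximum by at most a constant factor.

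## 1 Introduction

A pairwise Lotka–Volterra system has at most one isolated equilibrium at which all species are present. It can have many stable states, but these differ in which species survive [9]. Higher-order interactions allow the same species to coexist stably at several different abundances. This paper asks how many such states there can be.

We work with systems $\dot x=\operatorname{diag}(x)G(x)$ on $n$ species, where each $G_i$ has degree at most $k$. They have at most $k^n$ isolated feasible equilibria, a bound familiar from multiplayer games [6]. Çelik, Isoldi, Portakal and Zucal [4] singled out the *squarefree* systems, in which no partner species is repeated within an interaction term. For these they lowered the bound to a partial sum $V(n,k)$ of Eulerian numbers [4, Proposition 4.10]. They also proved that any pairwise system acquires one stable feasible equilibrium after suitable quadratic and cubic terms are added to $G$ [4, Theorem 4.2].

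Real algebraic geometry gives good control of the count when stability is ignored. Sturmfels [16] constructed systems with only real solutions from regular unimodular triangulations. Bihan and Spaenlehauer [3] obtained multilinear systems with only positive solutions. These methods quickly show that $V(n,k)$ is attained (Proposition 2.5), but they say nothing about eigenvalues. In the other direction, Petrovskii and Oleinik [14], Arnold [1] and Khovanskii [11] bounded the total index of a polynomial vector field. We use their method to show that, in the ranges considered below, at most about half of $V(n,k)$ equilibria can be stable. The difficulty lies in matching this bound. For $k=n$, only $n2^n$ coefficients are available to stabilize $n!/2$ Jacobians at once.

Write $s(n,k)$ for the largest number of stable feasible equilibria of a squarefree system. Our first result is a construction in which the $m$-th species multiplies the number of equilibria by $m$, while all but one of the sign conditions for stability continue to hold. It gives $s(n,n-1)\ge n!/2$ for all $n\ge2$, and
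$$s(n,n-1)=s(n,n)=\frac{n!}{2}\qquad\text{for even }n$$
(Theorem 3.5).

Our second result covers both ends of the range of interaction orders. If either $k\geq2$ or $n-k$ is fixed, then
$$s(n,k)=\left(\tfrac12+o(1)\right)V(n,k)\qquad\text{as }n\to\infty$$
(Theorems 3.6 and 3.7). For example, the maximum for squarefree three-way interactions is $(1+o(1))2^{n-1}$. For the intermediate orders we prove the weaker estimate $s(n,k)=V(n,k)^{1-o(1)}$ (Corollary 3.8).

Our last result returns to prescribed pairwise data, including the impossible ecologies of [4]. Adding squarefree quadratic and cubic terms to any pairwise system can produce $(\frac1{18}-o(1))3^n$ stable feasible equilibria (Corollary 4.2). No system of that degree has more than $3^n$.

Section 2 states the problem and collects the tools, including the upper bounds. Section 3 contains the constructions. Section 4 treats prescribed pairwise interactions.

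## 2 Stable Equilibria in the Squarefree Model

Let $\mathcal S_{n,k}$ be the space of real polynomials in $n$ variables with degree at most one in each variable and total degree at most $k$. This space is invariant under translations. A *squarefree Lotka–Volterra system of order $k+1$* is
$$\dot x=\operatorname{diag}(x)\,G(x),\qquad G=(G_1,\dots,G_n)\in\mathcal S_{n,k}^n. \tag{1}$$
As in [4, Section 4], the coefficients have arbitrary signs, and $G_i$ may depend on $x_i$. A *feasible equilibrium* is a zero of $G$ in $\mathbb R^n_{>0}$. We call it *stable* if it is locally asymptotically stable, and *Hurwitz* if all eigenvalues of $\operatorname{diag}(x)DG(x)$ have negative real part. Our upper bounds count all stable equilibria, and our constructions produce Hurwitz ones.

Let $A(n,j)$ be the number of permutations of $[n]$ with $j$ descents, and let $P_{n,k}=\{\alpha\in[0,1]^n:\sum_i\alpha_i\le k\}$. For $0\le k\le n$ put
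$$V(n,k)=\sum_{j<k}A(n,j)=\sum_{j=0}^k(-1)^j\binom nj(k-j)^n=n!\operatorname{vol}(P_{n,k}).$$
These identities are classical; see [4, 15]. They imply $V(n,k)+V(n,n-k)=n!$ and $V(n,k)\le k^n$. They also give $V(n,k)/k^n\to1$ for fixed $k\geq 1$. Stable equilibria are isolated and have nonzero index, so they survive a generic perturbation as zeros. By Bernstein's theorem [2], at most $V(n,k)$ of them are feasible.

**Problem 2.1.** *For $1\le k\le n$, determine the maximum number $s(n,k)$ of stable feasible equilibria of (1).*

**Example 2.2 (Successive substitution).** A familiar way to produce many stable states is to let fast variables relax to polynomials in earlier ones, $x_{j+1}=f_j(x_1,\dots,x_j)$, leaving one slow equation for $x_1$. If all equations are squarefree, then $x_{j+1}$ has degree at most $2^{j-1}$ in $x_1$. The slow equation therefore has degree at most $2^{n-1}$, whatever the value of $k$. So this method falls far short of both $3^n$ and $n!$.

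### 2.1 Tools from Matrix Analysis

For a polynomial map $F:\mathbb R^n\to\mathbb R^n$, let $\Delta_j(p)$ be the leading principal $j\times j$ minor of $DF(p)$, with $\Delta_0=1$. A zero $p$ is *nondegenerate* if $\Delta_n(p)\ne0$.

**Definition 2.3.** A finite set $Z$ of nondegenerate zeros of $F$ is *aligned* if each of $\Delta_1,\dots,\Delta_{n-1}$ has a constant nonzero sign on $Z$.

By the implicit function theorem, aligned sets persist under small perturbations of $F$. The next lemma applies the scaling argument of Fisher and Fuller [5] at finitely many points simultaneously.

**Lemma 2.4.** *Suppose $F\circ T^{-1}\in\mathcal S^n_{n,k}$ for some $T\in\mathrm{GL}_n(\mathbb R)$. Let $Y$ be a finite set of zeros of $F$ on which each of $\Delta_1,\dots,\Delta_n$ has a constant nonzero sign. Then some system (1) has at least $|Y|$ Hurwitz feasible equilibria. In particular, an aligned set $Z$ of zeros of $F$ yields at least $|Z|/2$ of them.*

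**Proof.** Changing the signs of components of $F$, we may assume that $\mu_j=(-1)^j\Delta_j>0$ on $Y$. Put $\Lambda=\operatorname{diag}(1,t,\dots,t^{n-1})$ with $t>0$. For $p\in Y$, the characteristic polynomial of $\Lambda\, DF(p)$ is
$$\sum_{i=0}^n t^{i(i-1)/2}\bigl(\mu_i+O(t)\bigr)\lambda^{n-i}.$$
Fix $j\in[n]$, substitute $\lambda=t^{j-1}\nu$, and divide by the lowest power of $t$. As $t\to0$, the result tends to $\nu^{n-j}(\mu_{j-1}\nu+\mu_j)$. Hence the $n$ eigenvalues are $-t^{j-1}(\mu_j/\mu_{j-1}+o(1))$. Fix $t$ so that they have negative real part for every $p\in Y$.

The map $H(\xi)=T\Lambda F(T^{-1}\xi)$ lies in $\mathcal S_{n,k}^n$, and $DH(Tp)$ is similar to $\Lambda\,DF(p)$. Set $G(x)=H(x-R\mathbf 1)$. For large $R$, the points $Tp+R\mathbf 1$ are feasible equilibria. The Jacobian of (1) there is $R(I+O(1/R))DH(Tp)$, so they are Hurwitz.

For the last assertion, take for $Y$ a largest subset of $Z$ on which $\Delta_n$ has constant sign. ∎

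### 2.2 Tools from Real Algebraic Geometry

Our constructions for general $k$ start from systems that attain the bound of [4].

**Proposition 2.5.** *For $1\le k\le n$, some $G\in\mathcal S^n_{n,k}$ has $V(n,k)$ nondegenerate zeros in $\mathbb R^n_{>0}$. One can arrange that no $\Delta_j$ vanishes at any of these zeros, and that their last coordinates are distinct.*

**Proof.** In the lattice coordinates $z_i=\alpha_1+\dots+\alpha_i$, with $z_0=0$, the polytope $P_{n,k}$ is given by $0\le z_i-z_{i-1}\le1$ and $z_n-z_0\le k$. It is therefore an alcoved polytope, and such polytopes have regular unimodular triangulations [7, 13]. By [16], a lattice polytope $P\subset\mathbb R^n$ with a regular unimodular triangulation supports a real system with $n!\operatorname{vol}(P)$ nondegenerate real zeros. A translation makes these zeros positive and preserves $\mathcal S_{n,k}$.

Now add a small affine map to $G$. The zeros and their minors depend analytically on this map. Adding $t(x-p)$ fixes the zero $p$ and turns $\Delta_j(p)$ into a monic polynomial in $t$. Given two zeros $p\ne p'$, choose an affine function $\varphi$ with $\varphi(p)=1$ and $\varphi(p')=0$. Adding $t\varphi(x)DG(p)e_n$ fixes $p'$ and moves $p$ with velocity $-e_n$. Thus each of the finitely many unwanted equalities defines a proper analytic subset, and a generic small perturbation avoids them all. ∎

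The upper bounds come from the signature argument of [14, 1, 11]. Part (b) is its classical form, and part (a) adapts it to $(\mathbb P^1)^n$.

**Proposition 2.6.**

*(a) For $n\geq2$, we have $s(n,n)\le n!-V(n,\lfloor n/2\rfloor)$. This bound equals $n!/2$ for even $n$, and is $(\frac12+o(1))n!$ in general.*

*(b) For fixed $k\ge2$, we have $s(n,k)\le(\frac12+o(1))k^n$.*

**Proof.** (a) A stable equilibrium is an isolated zero of index $(-1)^n$ [12, §52]. At a feasible point, $G$ and $\operatorname{diag}(x)G$ have the same index. Replace $G$ by a nearby generic element of $\mathcal S_{n,n}^n$. By Bertini's theorem, its zero set $Z$ in $(\mathbb P^1_{\mathbb C})^n$ consists of $n!$ simple points, all in $(\mathbb C^*)^n$. Near each original stable feasible equilibrium there is a point of
$$Y=\{p\in Z\cap\mathbb R^n:(-1)^n\det DG(p)>0\}.$$
It suffices to bound $|Y|$.

The functions $f:Z\to\mathbb C$ with $f(\bar p)=\overline{f(p)}$ form a real vector space of dimension $n!$. On it, consider the real quadratic form
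$$Q(f)=\sum_{p\in Z}\frac{f(p)^2}{\det DG(p)}.$$
This form is definite on the $|Y|$-dimensional subspace of functions supported on $Y$.

The toric Euler–Jacobi formula [10] states that $\sum_{p\in Z}h(p)/\det DG(p)=0$ whenever $x_1\cdots x_nh$ is supported in the interior of the sum of the Newton polytopes. Here that sum is $[0,n]^n$, so the formula applies if $h$ has degree at most $n-2$ in each variable. Put $m=\lfloor n/2\rfloor-1$. Let $W$ consist of the restrictions to $Z$ of real polynomials of degree at most $m$ in each variable. Then $Q$ vanishes on $W$, and therefore
$$|Y|\le n!-\dim W.$$

The homogeneous coordinate ring of the Segre variety $(\mathbb P^1)^n$ is Cohen–Macaulay [8], with Hilbert series
$$\sum_{i\ge0}(i+1)^nt^i=\frac{\sum_jA(n,j)t^j}{(1-t)^{n+1}}.$$
The $G_i$ form a regular sequence of degree one in this ring. The quotient is Cohen–Macaulay and generically reduced, hence reduced. It is thus the coordinate ring of $Z$, and its Hilbert series is $\sum_jA(n,j)t^j/(1-t)$. Consequently
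$$\dim W=\sum_{j\le m}A(n,j)=V(n,\lfloor n/2\rfloor).$$
For even $n$ this is $n!/2$ by symmetry. In general, $\operatorname{vol}(P_{n,\lfloor n/2\rfloor})\to\frac12$ by the central limit theorem.

(b) Perturb $G$ to a generic map of degree $k$, which has $k^n$ simple complex zeros. The classical Euler–Jacobi formula applies when $\deg h<n(k-1)$. The Hilbert series of the zero set is $(1+t+\dots+t^{k-1})^n/(1-t)$. The same argument gives
$$s(n,k)\le k^n-\#\Bigl\{\gamma\in\{0,\dots,k-1\}^n:\ \textstyle\sum_i\gamma_i<n(k-1)/2\Bigr\}.$$
The subtracted term is $(\frac12-o(1))k^n$, again by the central limit theorem. ∎

## 3 Results on the Number of Stable Equilibria

By Lemma 2.4, it remains to construct large aligned sets. We first do so by adjoining variables with equations that need not be squarefree. We then give two ways to remove the repeated factors, one for high orders and one for fixed orders.

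### 3.1 Adding One Species

**Lemma 3.1.** *Let $Z$ be a finite set of zeros of $F:\mathbb R^N\to\mathbb R^N$ at which no $\Delta_j$ vanishes. Let $\kappa_1,\dots,\kappa_N$ be polynomials with no zero on $Z$, let $g$ be any polynomial in $x$, and let $q(y)$ have only simple real roots. Define*
$$\Phi(y,x)=\bigl(F_1-\varepsilon^{N}\kappa_1y,\ F_2-\varepsilon^{N-1}\kappa_2y,\ \dots,\ F_N-\varepsilon\kappa_Ny,\ q(y)+\varepsilon g\bigr), \tag{2}$$
*with $y$ as the first variable. For small $\varepsilon>0$, each root $\lambda$ of $q$ and each $p\in Z$ give a nondegenerate zero $(\lambda,p)+O(\varepsilon)$ of $\Phi$. Its leading minors satisfy*
$$\operatorname{sign}\Delta^\Phi_j=(-1)^j\operatorname{sign}\bigl(\kappa_j(p)\Delta_{j-1}(p)\bigr),\qquad j\in[N]. \tag{3}$$

**Proof.** At $\varepsilon=0$, the point $(\lambda,p)$ is a nondegenerate zero, so the implicit function theorem applies. In rows $i\le N$, the first column of $D\Phi$ has entries $-\varepsilon^{N+1-i}\kappa_i$. The remaining entries of these rows form the matrix $DF(p)+O(\varepsilon)$. When $\Delta_j^\Phi$ is expanded along the first column, the entry in row $j$ dominates:
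$$\Delta_j^\Phi=(-1)^j\varepsilon^{N+1-j}\bigl(\kappa_j(p)\Delta_{j-1}(p)+O(\varepsilon)\bigr).\qquad∎$$

With all $\kappa_j=1$, this operation preserves alignment. With nonconstant $\kappa_j$, it can also create alignment. To measure progress, fix an integer $b$ and a linear form $\ell$ in the last $b$ variables. New variables are placed first, so $\ell$ remains defined at every stage.

**Definition 3.2.** Let $N\ge b$. A finite set $Z$ of nondegenerate zeros of $F:\mathbb R^N\to\mathbb R^N$ has *defect at most $d$* if, for each $j\in[N-1]$, there are a sign $\sigma_j$ and a set $I_j\subset\mathbb R\setminus\ell(Z)$ with $|I_j|\le d$ such that
$$\operatorname{sign}\Delta_j=\sigma_j\prod_{t\in I_j}\operatorname{sign}(\ell-t)\quad\text{on }Z,$$
and $I_j=\emptyset$ whenever $j\le N-b$.

Defect zero means that $Z$ is aligned, and a bound on the defect persists under small perturbations. Suppose that $N=b$, that $\ell$ is injective on $Z$, and that no $\Delta_j$ vanishes on $Z$. Then $Z$ has defect at most $|Z|$: order $Z$ by $\ell$, and put one threshold $t$ at each sign change of $\Delta_j$.

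**Lemma 3.3.** *In Lemma 3.1, suppose that $Z$ has defect at most $d$.*

*(a) If all $\kappa_j=1$, the new zeros have defect at most $d$.*

*(b) There are $\kappa_j$, each of the form $1$ or $\ell-t$, with $\kappa_j=1$ for $j\le N-b+1$, such that the new zeros have defect at most $\max(d-1,0)$.*

**Proof.** Put $I_0=\emptyset$. For (a), equation (3) allows us to take $I_j^\Phi=I_{j-1}$. For (b), if $I_{j-1}=\emptyset$, set $\kappa_j=1$ and $I_j^\Phi=\emptyset$. Otherwise choose $t\in I_{j-1}$ and set $\kappa_j=\ell-t$. This factor then occurs twice in (3), so we may take $I_j^\Phi=I_{j-1}\setminus\{t\}$. ∎

### 3.2 Interactions of High Order

A squarefree equation cannot contain the powers of $y$ that occur in $q(y)$. We store these powers in the small values taken by the old polynomials $F_j$. The resulting relations $u_a=yu_{a-1}$ are those of the companion matrix of $q$.

**Lemma 3.4.** *Let $F_1,\dots,F_N,c_1,\dots,c_N,g\in\mathcal S_{N,k}$. Suppose that $c_1,\dots,c_\rho$ are nonzero constants, where $1\le\rho\le N$, and that $\deg q\le\rho+1$. Put*
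$$\Phi(y,x)=\bigl(F_1-c_1y,\ \dots,\ F_N-c_Ny,\ q(y)+g\bigr).$$
*For $\delta>0$ there are polynomial maps $\Phi^\delta$ and $\Psi^\delta$ such that:*

1. *$\Phi^\delta\to\Phi$ coefficientwise as $\delta\to0$, and $\Phi^\delta=\Phi$ on $\{y=0\}$;*
2. *$\Psi^\delta\in\mathcal S_{N+1,k+1}^{N+1}$;*
3. *$\Psi^\delta$ and $\Phi^\delta$ have the same zeros. At each zero their Jacobians have the same leading principal minors. If these Jacobians are invertible, their inverses have the same last column.*

**Proof.** Define elements of $\mathcal S_{N,k}$ by
$$u_1=\frac{F_1}{c_1},\qquad u_a=\delta^{1-a}\Bigl(\frac{F_a}{c_a}-\frac{F_1}{c_1}\Bigr)\quad(2\le a\le\rho).$$
Let $\Phi^\delta$ agree with $\Phi$, except that
$$\Phi^\delta_a=\Phi_a-c_a\delta^{a-1}yu_{a-1}\qquad(2\le a\le\rho).$$
Each correction is $\delta y$ times a polynomial independent of $\delta$, which proves item 1. The first $N$ components of $\Phi^\delta$ lie in $\mathcal S_{N+1,k+1}$, and
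$$\frac{\Phi_1^\delta}{c_1}=u_1-y,\qquad \frac{\Phi^\delta_a}{c_a}-\frac{\Phi^\delta_1}{c_1}=\delta^{a-1}(u_a-yu_{a-1})\quad(2\le a\le\rho).$$
Hence $u_a\equiv y^a$ for $a\le\rho$, modulo the ideal $\mathcal I=(\Phi_1^\delta,\dots,\Phi_N^\delta)$.

Write $q(y)=\sum_aq_ay^a$. Let $\Psi^\delta$ have the same first $N$ components as $\Phi^\delta$, and set
$$\Psi^\delta_{N+1}=q_0+q_1u_1+\dots+q_\rho u_\rho+q_{\rho+1}\,yu_\rho+g.$$
Then item 2 holds, and $\Psi^\delta_{N+1}-\Phi^\delta_{N+1}\in\mathcal I$. So the two maps have the same zeros. At each zero, $D\Psi^\delta=E\,D\Phi^\delta$, where $E$ adds multiples of the first $N$ rows to the last. Since $E$ is lower unitriangular and $Ee_{N+1}=e_{N+1}$, item 3 follows. ∎

**Theorem 3.5.** *For every $n\ge2$, there is a system (1) with $k=n-1$ and at least $n!/2$ Hurwitz feasible equilibria. If $n$ is even, then*
$$s(n,n-1)=s(n,n)=\frac{n!}{2}.$$

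**Proof.** We show by induction on $N$ that some $F\in\mathcal S^N_{N,N}$ has an aligned set $Z$ of $N!$ zeros satisfying
$$0\in Z,\qquad Z\setminus\{0\}\subset\mathbb R^N_{>0},\qquad w:=DF(0)^{-1}e_N\in\mathbb R^N_{>0}. \tag{4}$$
For $N=1$, take $F=x_1$.

Given $F$, apply Lemma 3.1 with all $\kappa_j=1$, with $g=-x_N$, and with
$$q(y)=y(1-y)(2-y)\cdots(N-y).$$
The map $\Phi$ has an aligned set of $(N+1)!$ zeros, one near each $(\lambda,p)$. We check (4) for $\Phi$ when $\varepsilon$ is small.

- If $\lambda=0$ and $p=0$, the zero is exactly the origin.
- If $\lambda>0$ and $p\ne0$, the zero is positive by continuity.
- If $\lambda>0$ and $p=0$, then $y>0$ and $x=\varepsilon\lambda w+O(\varepsilon^2)>0$.
- If $\lambda=0$ and $p\ne0$, then $x>0$. Moreover $q(y)=\varepsilon x_N>0$ and $q'(0)>0$, so $y>0$.

The first $N$ rows of $D\Phi(0)$ annihilate a vector $(1,\varepsilon w+O(\varepsilon^2))$, which is positive. The last row takes the value $q'(0)+O(\varepsilon^2)>0$ on it. Thus $D\Phi(0)^{-1}e_{N+1}$ is positive.

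Now apply Lemma 3.4 with $\rho=N$. For small $\delta$, alignment and (4) persist for $\Phi^\delta$, since $\Phi^\delta(0)=0$ and the other conditions are open. By item 3 they hold for $\Psi^\delta\in\mathcal S_{N+1,N+1}^{N+1}$. This completes the induction.

Take $N=n$ and put
$$\widetilde F(x)=x_1\cdots x_n\,F(1/x_1,\dots,1/x_n).$$
Since $F(0)=0$, we have $\widetilde F\in\mathcal S^n_{n,n-1}$. Each $p\in Z\setminus\{0\}$ gives a zero $(1/p_1,\dots,1/p_n)$ of $\widetilde F$, with Jacobian
$$-(p_1\cdots p_n)^{-1}DF(p)\operatorname{diag}(p_1^2,\dots,p_n^2).$$
These $n!-1$ zeros are therefore aligned. Lemma 2.4 yields at least $\lceil(n!-1)/2\rceil=n!/2$ Hurwitz feasible equilibria. For even $n$, Proposition 2.6(a) gives $s(n,n-1)\le s(n,n)\le n!/2$. ∎

To lower the order further, we start the induction from Proposition 2.5 and align the zeros at the end.

**Theorem 3.6.** *For each fixed integer $c\ge0$, as $n\to\infty$,*
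$$s(n,n-c)=\left(\tfrac12+o(1)\right)V(n,n-c)=\left(\tfrac12+o(1)\right)n!.$$

**Proof.** We have $n!-c^n\le V(n,n-c)\le n!$, so the upper bound follows from Proposition 2.6(a).

Fix $b>c$ and put $M=V(b,b-c)$. Start from the map in $\mathcal S^b_{b,b-c}$ given by Proposition 2.5, and let $\ell$ be the last coordinate. Its $M$ zeros have defect at most $M$. Let $n\ge b+M$. We pass from $N$ to $N+1$ variables by Lemma 3.1 with $g=0$, followed by Lemma 3.4 with small $\delta$.

- For $b\le N<n-M$, use Lemma 3.3(a), with $\rho=N$ and $\deg q=N+1$.
- For $n-M\le N<n$, use Lemma 3.3(b), with $\rho=N-b+1$ and $\deg q=N-b+2$.

Each step raises the degree bound by one, so the final map lies in $\mathcal S^n_{n,n-c}$. The last $M$ steps reduce the defect to zero. The number of aligned zeros is
$$\frac{M}{b!}\,n!\prod_{N=n-M}^{n-1}\frac{N-b+2}{N+1}.$$
With $b$ fixed, the product tends to $1$. Lemma 2.4 gives
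$$\liminf_{n\to\infty}\frac{s(n,n-c)}{n!}\ge\frac{M}{2\,b!}\ge\frac12\Bigl(1-\frac{c^b}{b!}\Bigr).$$
Now let $b\to\infty$. ∎

### 3.3 Interactions of Fixed Order

Lemma 3.4 raises the degree, so it cannot be iterated when $k$ is fixed. Instead, we remove all repeated factors at once by a linear change of coordinates. This change borrows one variable from each of $k-1$ separate groups of species.

**Theorem 3.7.** *For each fixed $k\ge2$, as $n\to\infty$,*
$$s(n,k)=\left(\tfrac12+o(1)\right)V(n,k)=\left(\tfrac12+o(1)\right)k^n.$$
*The lower bound is attained by Hurwitz equilibria.*

**Proof.** The upper bound is Proposition 2.6(b). For the lower bound, fix $a\ge k$ and put
$$b=(k-1)a,\qquad M=V(a,k)^{k-1}.$$

*Step 1: an aligned system.* Take $k-1$ copies of the map in $\mathcal S^a_{a,k}$ from Proposition 2.5, on disjoint blocks of variables. Together they form a map $H:\mathbb R^b\to\mathbb R^b$ with a set $Z_0$ of $M$ zeros. Its Jacobian is block diagonal, so no leading minor vanishes on $Z_0$.

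Let $v=(v_1,\dots,v_{k-1})$ consist of the first variable of each block, and let $w$ consist of the other coordinates of $x\in\mathbb R^b$. A generic linear combination $\ell(w)$ of the last variables of the blocks is injective on $Z_0$. Thus $Z_0$ has defect at most $M$.

Let $m=n-b\ge M$. Apply Lemma 3.3(b) $m$ times, always with $g=0$ and $\deg q=k$. We obtain a map $F(y,x)$, where now $y\in\mathbb R^m$, with an aligned set of $Mk^m$ zeros. By (2), its components have the form
$$F_i=H_i(x)+f_i(y)+\ell(w)h_i(y),$$
where $\deg f_i\le k$, each $h_i$ is linear, and $H_i=0$ for $i>b$.

*Step 2: products of distinct linear forms.* Choose linear forms $L_1,\dots,L_{m+k-1}$ on $\mathbb R^m$, any $m$ of which are independent. For $j\le k$, the products of $j$ distinct $L_i$ span all forms of degree $j$. This follows by induction on $j$: a product of $j-1$ of them leaves at least $m$ forms unused, and these span all linear forms.

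Let $L$ be the matrix with rows $L_i$. We may therefore choose $\widehat f_i\in\mathcal S_{m+k-1,k}$ and linear forms $\widehat h_i$ with
$$\widehat f_i(Ly)=f_i(y),\qquad \widehat h_i(Ly)=h_i(y).$$

*Step 3: squarefree coordinates.* Complete $L$ to an invertible matrix $[L\mid U]$. For $\delta>0$, put $z=Ly+\delta Uv$ and
$$F_i^\delta=H_i(x)+\widehat f_i(z)+\ell(w)\widehat h_i(z).$$
In the coordinates $(y,x)$, we have $F^\delta\to F$ as $\delta\to0$. Hence $F^\delta$ has an aligned set of $Mk^m$ zeros for small $\delta$.

For each $\delta>0$, the pair $(z,w)$ is another linear coordinate system on $\mathbb R^n$, and each $v_j$ is a linear form in $z$. A monomial of $H_i$ involves only one block. It therefore contains at most one $v_j$, to the first power. It follows that $H_i$ is squarefree of degree at most $k$ in $(z,w)$. The same holds for $\widehat f_i(z)$ and, because $k\ge2$, for $\ell(w)\widehat h_i(z)$.

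Lemma 2.4 now applies to $F^\delta$ and gives, for all $n\geq b+M$, at least
$$\frac12Mk^m=\frac12\Bigl(\frac{V(a,k)}{k^a}\Bigr)^{k-1}k^n$$
Hurwitz feasible equilibria. Since $V(a,k)/k^a\to1$ as $a\to\infty$, the theorem follows. ∎

**Corollary 3.8.** *For all $1\le k\le n$, we have $2^{-n}V(n,k)\le s(n,k)\le V(n,k)$. Moreover, $\log s(n,k)/\log V(n,k)\to1$ as $n\to\infty$, uniformly for $2\le k\le n$.*

**Proof.** Among the zeros in Proposition 2.5, at least a fraction $2^{-n}$ share the signs of $\Delta_1,\dots,\Delta_n$. Lemma 2.4 then gives the lower bound.

Since $[0,k/n]^n\subset P_{n,k}$, we have $V(n,k)\ge(k/e)^n$. For $k\ge K\ge3$, the ratio of logarithms is therefore at least $1-\log2/(\log K-1)$. Theorem 3.7 covers the finitely many values $2\le k<K$. Now let $K\to\infty$. ∎

Two questions remain open. We have not determined $s(n,n)$ exactly for odd $n\ge3$. Nor do we know whether $s(n,k)/V(n,k)\to\frac12$ along every sequence in which both $k$ and $n-k$ grow.

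## 4 Prescribed Pairwise Interactions

So far all coefficients have been free. We now fix the growth rates and pairwise coefficients, as in [4, Theorem 4.2]. In particular, every species may be self-limited, and the pairwise signs may form an impossible ecology. This costs at most two species.

**Theorem 4.1.** *Let $n\ge4$ and $k\ge3$. Suppose that the system defined by some $H\in\mathcal S_{n-2,k}^{n-2}$ has $h$ Hurwitz feasible equilibria. Then, for every $r\in\mathbb R^n$ and $S\in\mathbb R^{n\times n}$, some $G\in\mathcal S_{n,k}^n$ with affine part $r+Sx$ defines a system with at least $h$ Hurwitz feasible equilibria.*

**Proof.** Split $H_i=H_i^{\le1}+H_i^{\ge2}$ into its affine part and its higher terms. Define
$$\widetilde H_i=H_i^{\ge2}+x_{n-1}x_nH_i^{\le1}\quad(i\le n-2),\qquad \widetilde H_i=x_1x_2(1-x_i)\quad(i=n-1,n).$$
All monomials of $\widetilde H$ are squarefree, with degree between $2$ and $k$.

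If $p$ is a Hurwitz feasible equilibrium for $H$, then $(p,1,1)$ is a zero of $\widetilde H$. There the Jacobian of $\operatorname{diag}(x)\widetilde H$ is block triangular, with diagonal blocks $\operatorname{diag}(p)DH(p)$ and $-p_1p_2I_2$. So this equilibrium is Hurwitz.

Put $G=r+Sx+K\widetilde H$. As $K\to\infty$, we have $K^{-1}G\to\widetilde H$. Hurwitz feasible equilibria persist under small perturbations and under rescaling of time, so a large $K$ gives the result. ∎

Combining Theorem 4.1 with Theorems 3.7 and 3.5 gives the following.

**Corollary 4.2.** *Fix $k\ge3$. Every pairwise Lotka–Volterra system on $n$ species can be supplemented by squarefree terms of degrees $2,\dots,k$ in $G$ so as to have at least $(\frac12-o(1))k^{n-2}$ Hurwitz feasible equilibria. The error term does not depend on the pairwise system. If $n\ge4$ and squarefree terms of all degrees are allowed, one can obtain at least $(n-2)!/2$.*

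**Remark 4.3.** For arbitrary pairwise data, the hypothesis $k\ge3$ cannot be dropped. If $r=0$, $S=0$ and $k=2$, then $G$ is homogeneous. Every feasible equilibrium then lies on a ray of equilibria, so none is asymptotically stable.
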